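\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\bmu}{{\bm\mu}}
\newcommand{\bnu}{{\bm\nu}}
\newcommand{\ba}{{\bm a}}
\newcommand{\E}{\mathbb E}
\newcommand{\Opt}{\operatorname{Opt}}

\title{Exact Nash Equilibria of Mean-Variance Team Stochastic Games in Smoothed Time Polynomial in the Number of Agents}
\author{Claude}
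\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider team stochastic games with a long-run mean-variance objective (MV-TSGs). Hu and Xia showed that sequential policy iteration reaches a first-order stationary point of such a game, and that a modified version reaches a local Nash equilibrium. These policies can be far from equilibrium, and no polynomial bound is known for either method. We give an algorithm that improves the objective monotonically and stops at an exact, deterministic Nash equilibrium in every ergodic MV-TSG. For any prescribed risk weight, if the rewards carry Gaussian noise of standard deviation $\sigma$, then with high probability its running time is polynomial in the number of states, the sum of the agents' action counts, the largest mean return time and $1/\sigma$. Thus the time is polynomial in the number of agents, although the game has exponential size. The result extends to deviations by coalitions, and for the grand coalition it gives the global optimum in time polynomial in the size of the game. Neither $1/\sigma$ nor the return time can be replaced by its logarithm.
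\end{abstract}

\section{Introduction}

In a stochastic game \citep{shapley}, several agents jointly control a Markov chain. The game is a team stochastic game when they all receive the same reward. A Nash equilibrium (NE) is a joint policy that no single agent can improve. For the long-run average reward, first-order stationary policies are NEs, and gradient methods find approximate ones at polynomial rates \citep{cheng}. \citet{barakat} extend this theory to utilities that are concave in the discounted occupation measure.

The mean-variance criterion lies outside this theory, because it is a convex function of the occupation measure that has to be maximized. Its study for one agent goes back to \citet{filar}. \citet{brazdil} approximate the trade-off between mean and variance, and \citet{xia20} computes local optima by policy iteration. \citet{xiama} compute the global optimum by solving a sequence of risk-neutral problems; their bound on the length of this sequence is linear in the number of deterministic policies. A recent preprint \citep{landscape} finds an exact local minimizer of a quadratic program with one negative eigenvalue in polynomial time. Each of these methods can be applied to a team by treating it as one agent, but it then works on the whole joint action space, which is exponential in the number of agents.

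The closest work is that of \citet{huxia}, who introduced mean-variance team stochastic games (MV-TSGs). Their main theorem states that an agent-by-agent policy iteration, MV-MAPI, converges monotonically to a first-order stationary point. The revised version of their paper shows that a modification terminates at a local NE. They leave the complexity of their method open, and name convergence to the global optimum as a further problem. A local NE need not be even an approximate NE (Remark~\ref{rem:gap}).

A polynomial worst-case bound is impossible, since finding a deterministic NE in a game with one state already contains local search on the hypercube \citep{aaronson}. We therefore use smoothed analysis \citep{spielman}, in the high-probability form of \citet{beier}. Noise does not help in every problem. Two-player NEs remain hard under perturbation \citep{bbhr}, and Howard's policy iteration has superpolynomial smoothed complexity \citep{christ}. Positive results are known for network coordination games \citep{bkm}, deterministic zero-sum games on graphs \citep{loff,asadi}, and low-rank quasi-concave minimization \citep{kelner}. Those bounds grow at least polynomially with the number of perturbed coefficients, and an MV-TSG has exponentially many.

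Our contributions are twofold. First, we give an algorithm that converges monotonically to an exact NE in every ergodic MV-TSG (Theorem~\ref{thm:conv}), and we prove that its smoothed running time is polynomial in the number of agents (Theorem~\ref{thm:main}). The time bound is the main result; finite convergence alone could also be obtained by using the method of \citet{xiama} for successive best responses. Only the rewards are perturbed, so the transition probabilities and the risk weight may be chosen by an adversary. Both theorems allow deviations by coalitions, and hence also cover the global optimum. Second, we show that the dependence of the bound on the noise level and on the return times cannot be made polylogarithmic (Proposition~\ref{prop:lower}).

The algorithm maintains a growing set of state-action pairs and optimizes exactly over that set, as in the double oracle method \citep{mcmahan}. The difficulty is that the set depends on the noise, which we need both to limit the growth of the set and to solve the nonconvex problems on it. We build the set using auxiliary risk weights drawn from a short interval, and show that the true weight behaves like one more draw from this interval. Comparing a target with exchangeable samples is an idea from randomized linear programming \citep{clarkson} and scenario optimization \citep{calafiore}. Here the target is not random. We make it appear random by slightly rescaling the rewards, which changes the effective risk weight but can hardly be detected from the few rewards that are read.

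Section~\ref{sec:setting} fixes the model. Section~\ref{sec:opt} contains the algorithm and its analysis, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:conc} some open questions. The longer proofs are in the Appendix.

\subsection{Notations}
Bold letters denote joint actions and joint policies. We write $\mathbf 1\{\cdot\}$ for an indicator. A \emph{kink} of a convex piecewise linear function is a point where its slope changes. All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{Problem Setting}\label{sec:setting}

There are $N$ agents and a finite state space $\cS$. Agent $i$ has a finite action set $\cA_i$ with $|\cA_i|\ge2$, and $\cA=\prod_i\cA_i$. An \emph{entry} is a pair $e=(s,\ba)\in\cS\times\cA$. It has a common reward $r(e)\in\mathbb R$ and a transition law $P(\cdot|e)$. Let $\cU$ be the set of products of stationary randomized policies of the agents, and let $\cD\subset\cU$ consist of the deterministic ones, that is, of all maps $\cS\to\cA$. We keep the standing assumption of \citet{huxia}.

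\begin{assumption}\label{ass:erg}
Every $\bmu\in\cU$ induces an ergodic Markov chain.
\end{assumption}

Let $\pi^\bmu>0$ be the stationary distribution. We fix a number $\kappa$ such that $\pi^\bmu(s)\ge1/\kappa$ for all $\bmu\in\cD$ and $s\in\cS$. Equivalently, $\kappa$ bounds the mean return times. Let $\E^\bmu$ denote expectation over $s\sim\pi^\bmu$ and $\ba\sim\bmu(\cdot|s)$. For a risk weight $\beta>0$, the long-run mean, variance and objective are
\[
\eta(\bmu)=\E^\bmu[r],\qquad \zeta(\bmu)=\E^\bmu[(r-\eta(\bmu))^2],\qquad J(\bmu)=\eta(\bmu)-\beta\zeta(\bmu).
\]

\begin{definition}[$k$-Nash Equilibrium]
Let $1\le k\le N$. A policy $\bmu\in\cU$ is a $k$-NE if $J(\bnu)\le J(\bmu)$ for every $\bnu\in\cU$ that differs from $\bmu$ in the policies of at most $k$ agents.
\end{definition}

A $1$-NE is an NE, and an $N$-NE is a global optimum. A local NE only resists small unilateral deviations. A first-order stationary point only has nonpositive derivatives in unilateral directions. Every $k$-NE has both of these weaker properties.

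\begin{remark}\label{rem:gap}
Take one agent, two states, uniformly random transitions, actions $a\in\{0,1\}$ with reward $a$, and $\beta=2$. The policy that always plays $0$ has $J=0$. At this policy the surrogate reward $r-\beta(r-\eta)^2$ equals $0$ for action $0$ and $-1$ for action $1$. So it is a strict local NE, at which MV-MAPI and its modification both stop. Yet always playing $1$ gives $J=1$. The inequalities are strict, so small noise does not remove the example.
\end{remark}

For $\bmu\in\cD$, let $E_k(\bmu)$ be the set of entries $(s,\ba)$ such that $\ba$ and $\bmu(s)$ differ in at most $k$ coordinates. Its size $q$ does not depend on $\bmu$. We have
\[
q\le|\cS|\sum_i|\cA_i|\quad\text{if }k=1,\qquad q=|\cS||\cA|\quad\text{if }k=N.
\]
For every $k$, the numbers $N$, $\ln(|\cS||\cA|)$ and $\ln|\cD|$ are at most $q$. The entries of $E_1(\bmu)$ are those that MV-MAPI compares when it updates $\bmu$.

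An algorithm obtains $r(e)$ and $P(\cdot|e)$ by \emph{reading} the entry $e$. Running time counts reads, uniform random draws, and arithmetic operations and comparisons on real numbers. The next assumption is used only for the running time.

\begin{assumption}\label{ass:noise}
The rewards are $r(e)=\bar r(e)+\sigma\xi_e$, where $\bar r(e)\in[-1,1]$ is arbitrary, $\sigma\in(0,1]$, and the $\xi_e$ are independent standard Gaussian variables. The data $P,\bar r,\beta$ and the initial policy are fixed before the noise is drawn.
\end{assumption}

The task is to solve the game with the realized rewards $r$ exactly.

\section{Policy Optimization with Known Models}\label{sec:opt}

We first collect the sensitivity formulas. We then present the algorithm and the two theorems, and finally analyze the running time.

\subsection{Sensitivity Analysis}

Put $\lambda=1/\beta$ and, for $z\in\mathbb R$, define $F_z(\bmu)=z\eta(\bmu)-\zeta(\bmu)$. Then $F_\lambda=\lambda J$. A \emph{menu} is a set $B$ of entries that contains at least one entry for each state. Let $\cD(B)$ be the set of deterministic policies that use only entries of $B$, and let
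\[
\Phi_B(z)=\max_{\bmu\in\cD(B)}F_z(\bmu).
\]
This function is convex and piecewise linear, with fewer than $|\cD|$ kinks. Its slopes are means of policies, and the mean of any maximizer at $z$ is a subgradient at $z$.

For a stage reward $f$ and $\bmu\in\cD$, let $V$ solve the Poisson equation of $\bmu$. The advantage of an entry is
\[
A_f^\bmu(s,\ba)=f(s,\ba)-\E^\bmu[f]+\sum_{s'}P(s'|s,\ba)V(s')-V(s),
\]
and it vanishes on the entries used by $\bmu$. Stationarity of $\pi^\bnu$ gives the classical formula \citep{cao}
\begin{equation}\label{eq:pd}
\E^\bnu[f]-\E^\bmu[f]=\E^\bnu[A_f^\bmu],\qquad\bnu\in\cU.
\end{equation}
Following \citet{xia20} and \citet{xiama}, we introduce a pseudo mean $y$ and the stage reward $f_{z,y}=zr-(r-y)^2$. Its average is
\begin{equation}\label{eq:G}
G_z(\bmu,y):=\E^\bmu[f_{z,y}]=F_z(\bmu)-(\eta(\bmu)-y)^2.
\end{equation}
We write $A_z^\bmu$ for the advantage under the reward $f_{z,\eta(\bmu)}$. Taking $y=\eta(\bmu)$ in \eqref{eq:pd} and \eqref{eq:G} gives the difference formula of \citet[Lemma 1]{huxia}:
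\begin{equation}\label{eq:mvpd}
F_z(\bnu)-F_z(\bmu)=\E^\bnu[A_z^\bmu]+(\eta(\bnu)-\eta(\bmu))^2.
\end{equation}

\begin{lemma}\label{lem:menu}
Let $\bmu$ maximize $F_z$ over $\cD(B)$. Then $A_z^\bmu\le0$ on $B$, and $F_z(\bnu)\le F_z(\bmu)$ for every $\bnu\in\cU$ supported on $B$.
\end{lemma}
\begin{proof}
By \eqref{eq:mvpd}, switching to a single entry with positive advantage would increase $F_z$. For the second claim, put $y=\eta(\bnu)$ and let $\bmu_y$ maximize $G_z(\cdot,y)$ over $\cD(B)$. The same switching argument, with \eqref{eq:pd}, shows that its advantages under $f_{z,y}$ are nonpositive on $B$. Hence $F_z(\bnu)=G_z(\bnu,y)\le G_z(\bmu_y,y)\le F_z(\bmu_y)\le F_z(\bmu)$.
\end{proof}

We call the maximization of $G_z(\cdot,y)$ over $\cD(B)$ a \emph{pseudo problem}. It is an ordinary average-reward decision problem. The following bound uses the elimination argument of \citet{ye}; see \citet{akian} for the average-reward setting. Appendix~\ref{app:pi} gives the proof.

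\begin{lemma}\label{lem:pi}
Howard's policy iteration solves a pseudo problem in at most $|B|(\kappa\ln\kappa+1)$ improvement steps, and hence in time polynomial in $|B|$ and $\kappa$.
\end{lemma}

\subsection{Optimization Method}

Algorithm~\ref{alg:opt} maximizes $F_z$ over a menu. It is a branch-and-bound method in the style of \citet{falk}, applied to the pseudo mean formulation of \citet{xiama}. All starting policies and ties are settled by a fixed rule, so its output depends only on $z$ and on the data of the entries in $B$.

\begin{algorithm}[ht]
\caption{$\Opt(B,z)$: exact optimization over a menu}\label{alg:opt}
The cells of level $0$ are the intervals $[n,n+1]$, for integers $n$ with $\lfloor\min_Br\rfloor\le n\le\lfloor\max_Br\rfloor$.\\
\For{$j=0,1,\ldots$, with $h=2^{-j}$,}{
At each new endpoint $y$ of a cell, solve the pseudo problem. Call its solution $\bmu_y$ and its value $g(y)$.\\
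Let $v$ be the largest value $F_z(\bmu_y)$ found so far.\\
Keep a cell $[a,b]$ if $\eta(\bmu_a)\ne\eta(\bmu_b)$ and $\max\{g(a),g(b)\}+h^2/4>v$.\\
If no cell is kept, return a policy attaining $v$. Otherwise, the halves of the kept cells form level $j+1$.
}
\end{algorithm}

Let $W_B(z,\varepsilon)$ be the diameter of the set $\{\eta(\bmu):\bmu\in\cD(B),\ F_z(\bmu)\ge\Phi_B(z)-\varepsilon\}$. Let $d_B(z)$ be the distance from $z$ to the nearest kink of $\Phi_B$, or $\infty$ if there is none. Define
\[
c_h(B,z)=\Big(5+\frac{2W_B(z,h^2/2)}{h}\Big)\mathbf 1\{d_B(z)<4h\},\qquad C(B,z)=\sum_{j\ge0}c_{2^{-j}}(B,z).
\]

\begin{lemma}\label{lem:opt}
Let $B$ be a menu.
\begin{itemize}
\item[(a)] For every $z$, Algorithm~\ref{alg:opt} stops and returns a maximizer of $F_z$ over $\cD(B)$.
\item[(b)] It keeps at most $c_h(B,z)$ cells of width $h$.
\item[(c)] Suppose the rewards on $B$ are fixed numbers in $[-R,R]$, where $R\ge1$, and $z$ is uniform on an interval of length $\ell\le1$. Then $\E\,C(B,z)=O\big(\sqrt{R/\ell}\,\ln(2|\cD|/\ell)\big)$.
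\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:opt}. Part (c) is a quantitative form of the known principle that a generic linear tilt produces quadratic growth at the optimum \citep{drus}. It requires a random weight that is independent of the menu. In our problem the weight is fixed and the menu is built adaptively, and Algorithm~\ref{alg:main} is designed to bridge this gap.

\begin{algorithm}[ht]
\caption{Mean-variance menu expansion}\label{alg:main}
\textbf{Input:} $\beta>0$, $k$, a policy $\bmu^{(0)}\in\cD$, an integer $T\ge1$ and a length $\ell>0$.\\
Put $I=[\lambda,\lambda+\ell]$. Draw $z^*$ uniformly from $I$ and $\tau$ uniformly from $\{0,\ldots,T-1\}$.\\
From now on, multiply every reward that is read by $\theta=z^*/\lambda$.\label{line:scale}\\
Let $B$ consist of the entries used by $\bmu^{(0)}$.\\
\For{$t=0,\ldots,\tau-1$}{
Draw $z_t$ uniformly from $I$ and set $B\gets B\cup E_k(\Opt(B,z_t))$.
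}
Set $\bmu^{(1)}\gets\Opt(B,z^*)$.\\
\For{$m=1,2,\ldots$}{
Set $B\gets B\cup E_k(\bmu^{(m)})$ and $\bmu^{(m+1)}\gets\Opt(B,z^*)$.\\
If $F_{z^*}(\bmu^{(m+1)})=F_{z^*}(\bmu^{(m)})$, return $\bmu^{(m)}$.
}
\end{algorithm}

All draws are independent. An entry is read once, when it joins $B$. The computation is carried out by a planner, and the agents execute the resulting policy independently.

\begin{theorem}\label{thm:conv}
Under Assumption~\ref{ass:erg}, for all rewards, inputs and random draws, Algorithm~\ref{alg:main} satisfies $J(\bmu^{(0)})\le J(\bmu^{(1)})\le\cdots$ and stops after finitely many steps at a deterministic $k$-NE.
\end{theorem}
\begin{proof}
For the rewards $\theta r$, the function $F_{z^*}$ equals $(\theta\lambda)(\theta\eta)-\theta^2\zeta=\theta^2\lambda J$, where $\eta,\zeta,J$ refer to the original game. By Lemma~\ref{lem:opt}(a), each $\bmu^{(m)}$ therefore maximizes $J$ over the current menu. The menu only grows, so $J$ does not decrease. Each pass of the last loop that does not stop increases $J$ strictly, and $\cD$ is finite. The returned policy $\bmu$ is optimal on a menu containing $E_k(\bmu)$. Every deviation by at most $k$ agents is supported on $E_k(\bmu)$, so Lemma~\ref{lem:menu} shows that it is not profitable.
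\end{proof}

Given a failure probability $\delta\in(0,1)$, we choose the parameters as follows:
\begin{equation}\label{eq:par}
\begin{gathered}
R=\Big\lceil1+\sqrt{2\ln(8|\cS||\cA|/\delta)}\Big\rceil,\qquad
\gamma=\frac{\delta\sigma}{76q\sqrt\kappa},\qquad
H=\frac{240(1+\lambda)R^4}{\gamma^6},\\
\ell=\frac{\delta^2\sigma^2}{32(1+\beta)^2Hq},\qquad T=\lceil H/\ell\rceil.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:main}
There is a universal polynomial $Q$ with the following property. Under Assumptions~\ref{ass:erg} and~\ref{ass:noise}, for every $\beta>0$, $k\in\{1,\ldots,N\}$ and $\delta\in(0,1)$, Algorithm~\ref{alg:main} with the parameters \eqref{eq:par} returns an exact deterministic $k$-NE. With probability at least $1-\delta$, it reads at most $Tq$ entries and runs in time at most
\[
Q(q,\kappa,1/\sigma,1/\delta,\beta,1/\beta).
\]
\end{theorem}

The probability refers to the noise and to the draws of the algorithm. The two extreme values of $k$ give the following statement.

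\begin{corollary}
Fix $\beta>0$. Under Assumptions~\ref{ass:erg} and~\ref{ass:noise}, with probability at least $1-\delta$, an exact NE is found in time polynomial in $|\cS|$, $\sum_i|\cA_i|$, $\kappa$, $1/\sigma$ and $1/\delta$. The same holds for a globally optimal joint policy, with $\prod_i|\cA_i|$ in place of $\sum_i|\cA_i|$.
\end{corollary}

\subsection{Analysis of the Running Time}

Throughout this subsection we use \eqref{eq:par}, so that $\gamma,\ell<1$. Put
\[
\rho=\frac{\ell\gamma^2}{R},\qquad w=\frac{\rho\gamma}{16},\qquad \Psi(B)=\int_{\lambda-\ell}^{\lambda+2\ell}\Phi_B(z)\,\mathrm dz.
\]

\begin{definition}[Safe Pair]\label{def:safe}
Given $B$ and $z$, let $\bmu=\Opt(B,z)$ and $B^+=B\cup E_k(\bmu)$. The pair $(B,z)$ is safe if $F_z(\bnu)\le\Phi_B(z)-w$ for every $\bnu\in\cD(B^+)\setminus\cD(B)$.
\end{definition}

If the first loop ends with a menu $B$ for which $(B,z^*)$ is safe, then the algorithm stops at $m=1$. An unsafe expansion may raise $\Phi_B(z)$ by an arbitrarily small amount, or not at all, so this value cannot serve as a potential. We use the integral $\Psi$ instead. By \eqref{eq:mvpd}, a policy that uses entries of clearly negative advantage can compete with $\bmu$ only if its mean is clearly different. It then beats $\bmu$ at nearby weights.

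\begin{lemma}[Progress]\label{lem:progress}
Suppose that all rewards lie in $[-R,R]$, that $z\in I$, and that $(B,z)$ is not safe. In the notation of Definition~\ref{def:safe}, assume that
\begin{itemize}
\item[(G1)] $|A_z^\bmu(e)|\ge\kappa\gamma^2$ for every $e\in B^+\setminus B$;
\item[(G2)] any two subgradients of $\Phi_B$ at points of $[z-\rho,z+\rho]$ differ by at most $\gamma/4$.
\end{itemize}
Then $\Psi(B^+)\ge\Psi(B)+\rho w$.
\end{lemma}
\begin{proof}
The function $D=\Phi_{B^+}-\Phi_B$ is nonnegative and $2R$-Lipschitz. Since $\rho\le\ell$, the interval $[z-\rho,z+\rho]$ lies in the domain of integration.

Suppose that some $e\in B^+\setminus B$ has $A_z^\bmu(e)\ge\kappa\gamma^2$. Switching $\bmu$ to $e$ gives $D(z)\ge\gamma^2$ by \eqref{eq:mvpd}. As $\rho\le\gamma^2/R$, we get $D(z+x)\ge\gamma^2(1-2x/\rho)$ for $0\le x\le\rho/2$. The integral of this bound is $\rho\gamma^2/4\ge\rho w$.

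Otherwise, (G1) gives $A_z^\bmu\le-\kappa\gamma^2$ on $B^+\setminus B$, and Lemma~\ref{lem:menu} gives $A_z^\bmu\le0$ on $B$. Let $\bnu$ be a policy that violates safety, and put $\Delta=\eta(\bnu)-\eta(\bmu)$. Since $\bnu$ uses an entry outside $B$, \eqref{eq:mvpd} yields
\[
-w<F_z(\bnu)-F_z(\bmu)\le-\gamma^2+\Delta^2.
\]
Thus $|\Delta|\ge\gamma/2$. Let $z'=z+x\operatorname{sgn}\Delta$ with $0\le x\le\rho$. Then $F_{z'}(\bnu)\ge F_{z'}(\bmu)-w+x\gamma/2$. Because $\eta(\bmu)$ is a subgradient of $\Phi_B$ at $z$, (G2) gives $\Phi_B(z')\le F_{z'}(\bmu)+x\gamma/4$. Hence $D(z')\ge x\gamma/4-w$, and integrating over $x$ gives $\rho^2\gamma/8-\rho w=\rho w$.
\end{proof}

We now compare Algorithm~\ref{alg:main} with the \emph{ideal run}, in which line~\ref{line:scale} is omitted. The ideal run solves the game for the wrong risk weight $1/z^*$. However, the rewards that it sees are independent of $z^*$, so $z^*$ is exchangeable with the auxiliary weights. We call a run of either kind \emph{short} if it stops at $m=1$ within time $Q$. Up to the end of the pass $m=1$, every run reads at most $Tq$ entries: it makes $\tau+1\le T$ expansions, and the first one contains the initial menu.

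\begin{lemma}[Ideal Run]\label{lem:ideal}
For a suitable universal polynomial $Q$, the ideal run is short with probability at least $1-3\delta/4$.
\end{lemma}

\begin{lemma}[Rescaling]\label{lem:scale}
The probabilities that the actual run and the ideal run are short differ by at most $\beta\ell\sqrt{Tq}/\sigma$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:ideal} and~\ref{app:scale}. They fit together because of how they depend on $\ell$. The ideal run needs a number of reads proportional to $1/\ell$, whereas detecting the rescaling needs a number proportional to $1/\ell^2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The output is a $k$-NE by Theorem~\ref{thm:conv}. Since $T\le2H/\ell$, the bound in Lemma~\ref{lem:scale} is at most $\beta\sqrt{2\ell Hq}/\sigma\le\delta/4$. By Lemma~\ref{lem:ideal}, the actual run is therefore short with probability at least $1-\delta$.
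\end{proof}

\section{Lower Bounds}\label{sec:lower}

We use the following result of \citet{aaronson}. A randomized algorithm that finds, with probability at least $2/3$, a local maximum of a black-box function $u$ on the hypercube $\{0,1\}^N$ needs $\Omega(2^{N/2}/N^2)$ queries. For large $N$, the hard functions in that work can be taken to have values in $\{0,1,\ldots,2^N\}$.

\begin{proposition}\label{prop:lower}
Let $\beta=1/2$ and $\cA_i=\{0,1\}$, and let Assumptions~\ref{ass:erg} and~\ref{ass:noise} hold. In each of the following classes, a randomized algorithm that finds a deterministic NE with probability at least $3/4$ needs $\Omega(2^{N/2}/N^2)$ reads for some $P$ and $\bar r$:
\begin{itemize}
\item[(i)] one state, $\kappa=1$ and $\sigma=4^{-N}$;
\item[(ii)] three states, $\kappa=O(2^N)$ and $\sigma=1/N$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:lower}. In both classes $q=O(N)$ for $k=1$. So Theorem~\ref{thm:main} fails, for every algorithm, if $1/\sigma$ or $\kappa$ is replaced by its logarithm.

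\section{Conclusion}\label{sec:conc}

We have strengthened the convergence guarantee for MV-TSGs from stationary points and local NEs to exact NEs, with a smoothed running time that is polynomial in the number of agents. The same algorithm gives equilibria that resist coalitions, up to the global optimum.

The result concerns complexity. The degree of the polynomial is large, and we make no claim about practical speed. The bound holds with high probability, and we do not know whether the expected time is polynomial. It also uses independent noise on all entries. Games whose rewards are described by a few perturbed parameters, and games whose model must be learned from trajectories, remain open.

\begin{thebibliography}{99}\small
\bibitem[Aaronson(2006)]{aaronson} Aaronson, S. (2006). Lower bounds for local search by quantum arguments. \emph{SIAM Journal on Computing}, 35(4):804--824.
\bibitem[Akian and Gaubert(2013)]{akian} Akian, M. and Gaubert, S. (2013). Policy iteration for perfect information stochastic mean payoff games with bounded first return times is strongly polynomial. arXiv:1310.4953.
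\bibitem[arXiv:2612.28880(2026)]{landscape} arXiv:2612.28880 (2026). The computational landscape of constrained cubic regularization and quadratic programming. Preprint.
\bibitem[Asadi et~al.(2026)]{asadi} Asadi, A., Chatterjee, K., and Luo, R. (2026). Algorithms with smoothed polynomial-time complexity for deterministic discounted-sum and mean-payoff games. arXiv:2610.14150.
\bibitem[Barakat et~al.(2026)]{barakat} Barakat, A., Panageas, I., and Varvitsiotis, A. (2026). Convex Markov games and beyond: New proof of existence, characterization and learning algorithms for Nash equilibria. In \emph{AISTATS}. arXiv:2602.12181.
\bibitem[Beier and V\"ocking(2006)]{beier} Beier, R. and V\"ocking, B. (2006). Typical properties of winners and losers in discrete optimization. \emph{SIAM Journal on Computing}, 35(4):855--881.
\bibitem[Boodaghians et~al.(2020a)]{bbhr} Boodaghians, S., Brakensiek, J., Hopkins, S.~B., and Rubinstein, A. (2020a). Smoothed complexity of 2-player Nash equilibria. In \emph{FOCS}.
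\bibitem[Boodaghians et~al.(2020b)]{bkm} Boodaghians, S., Kulkarni, R., and Mehta, R. (2020b). Smoothed efficient algorithms and reductions for network coordination games. In \emph{ITCS}.
\bibitem[Br\'azdil et~al.(2013)]{brazdil} Br\'azdil, T., Chatterjee, K., Forejt, V., and Ku\v{c}era, A. (2013). Trading performance for stability in Markov decision processes. In \emph{LICS}.
\bibitem[Calafiore and Campi(2005)]{calafiore} Calafiore, G. and Campi, M.~C. (2005). Uncertain convex programs: Randomized solutions and confidence levels. \emph{Mathematical Programming}, 102:25--46.
\bibitem[Cao(2007)]{cao} Cao, X.-R. (2007). \emph{Stochastic Learning and Optimization: A Sensitivity-Based Approach}. Springer.
\bibitem[Cheng et~al.(2024)]{cheng} Cheng, M., Zhou, R., Kumar, P.~R., and Tian, C. (2024). Provable policy gradient methods for average-reward Markov potential games. In \emph{AISTATS}.
\bibitem[Christ and Yannakakis(2023)]{christ} Christ, M. and Yannakakis, M. (2023). The smoothed complexity of policy iteration for Markov decision processes. In \emph{STOC}.
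\bibitem[Clarkson(1995)]{clarkson} Clarkson, K.~L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42(2):488--499.
\bibitem[Drusvyatskiy et~al.(2016)]{drus} Drusvyatskiy, D., Ioffe, A.~D., and Lewis, A.~S. (2016). Generic minimizing behavior in semialgebraic optimization. \emph{SIAM Journal on Optimization}, 26(1):513--534.
\bibitem[Falk and Soland(1969)]{falk} Falk, J.~E. and Soland, R.~M. (1969). An algorithm for separable nonconvex programming problems. \emph{Management Science}, 15(9):550--569.
\bibitem[Filar et~al.(1989)]{filar} Filar, J.~A., Kallenberg, L.~C.~M., and Lee, H.-M. (1989). Variance-penalized Markov decision processes. \emph{Mathematics of Operations Research}, 14(1):147--161.
\bibitem[Hu and Xia(2025)]{huxia} Hu, J. and Xia, L. (2025). Policy optimization and multi-agent reinforcement learning for mean-variance team stochastic games. arXiv:2503.22779. Revised as \emph{Mean-variance team stochastic games: Policy optimization and multi-agent reinforcement learning}.
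\bibitem[Kelner and Nikolova(2007)]{kelner} Kelner, J.~A. and Nikolova, E. (2007). On the hardness and smoothed complexity of quasi-concave minimization. In \emph{FOCS}.
\bibitem[Loff and Skomra(2024)]{loff} Loff, B. and Skomra, M. (2024). Smoothed analysis of deterministic discounted and mean-payoff games. arXiv:2402.03975.
\bibitem[McMahan et~al.(2003)]{mcmahan} McMahan, H.~B., Gordon, G.~J., and Blum, A. (2003). Planning in the presence of cost functions controlled by an adversary. In \emph{ICML}.
\bibitem[Shapley(1953)]{shapley} Shapley, L.~S. (1953). Stochastic games. \emph{Proceedings of the National Academy of Sciences}, 39(10):1095--1100.
\bibitem[Spielman and Teng(2004)]{spielman} Spielman, D.~A. and Teng, S.-H. (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51(3):385--463.
\bibitem[Xia(2020)]{xia20} Xia, L. (2020). Risk-sensitive Markov decision processes with combined metrics of mean and variance. \emph{Production and Operations Management}, 29(12):2808--2827.
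\bibitem[Xia and Ma(2023)]{xiama} Xia, L. and Ma, S. (2023). Global algorithms for mean-variance optimization in Markov decision processes. arXiv:2302.13710.
\bibitem[Ye(2011)]{ye} Ye, Y. (2011). The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. \emph{Mathematics of Operations Research}, 36(4):593--603.
\end{thebibliography}

\section*{Appendix}
\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:pi}}\label{app:pi}
\begin{proof}
Let $f=f_{z,y}$, let $\bmu^*$ be optimal in $\cD(B)$, and put $\Gamma(\bmu)=\E^{\bmu^*}[f]-\E^\bmu[f]$. One step moves from $\bmu$ to a policy $\bmu'$ that takes, in each state $s$, an entry of $B$ with the largest advantage $M(s)\ge0$. By \eqref{eq:pd},
\[
\Gamma(\bmu)-\Gamma(\bmu')=\sum_s\pi^{\bmu'}(s)M(s)\ge\frac1\kappa\sum_s\pi^{\bmu^*}(s)M(s)\ge\frac{\Gamma(\bmu)}\kappa.
\]
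Also, $\Gamma(\bmu)=\E^\bmu[-A_f^{\bmu^*}]$ and $-A_f^{\bmu^*}\ge0$ on $B$. If $\Gamma(\bmu)>0$, then $\bmu$ uses an entry $e$ with $-A_f^{\bmu^*}(e)\ge\Gamma(\bmu)$. Every policy in $\cD(B)$ that uses $e$ has gap at least $\Gamma(\bmu)/\kappa$. After $\lfloor\kappa\ln\kappa\rfloor+1$ steps the gap is strictly smaller than this, so $e$ is never used again. At most $|B|$ entries can be eliminated in this way. Each step solves one linear system of order $O(|\cS|)$ and computes $|B|$ advantages, and $|\cS|\le|B|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:opt}}\label{app:opt}
\begin{proof}
In (a) and (b), write $F,G,\Phi$ for $F_z,G_z,\Phi_B(z)$. Fix a maximizer $\bmu^*$ and put $y^*=\eta(\bmu^*)$. This point lies in a cell of level $0$.

(a) Suppose $y^*$ lies in a cell $[a,b]$ of the current level. Its nearest endpoint $y$ satisfies
\[
v\ge F(\bmu_y)\ge g(y)\ge G(\bmu^*,y)\ge\Phi-h^2/4.
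\]
We claim that $v=\Phi$ if this cell is discarded. This is immediate if $\max\{g(a),g(b)\}+h^2/4\le v$. If $\eta(\bmu_a)=\eta(\bmu_b)$, then $G(\bmu_a,\cdot)-G(\bmu_b,\cdot)$ is constant, nonnegative at $a$ and nonpositive at $b$. So $\bmu_a$ is optimal at both endpoints. The function $G(\bmu_a,\cdot)-G(\bmu^*,\cdot)$ is affine, hence nonnegative on $[a,b]$, and $F(\bmu_a)\ge G(\bmu_a,y^*)\ge\Phi$. This proves the claim.

It follows that the output is optimal if the algorithm stops, and that $v\ge\Phi-h^2/4$ at every level. Each kept cell therefore has an endpoint $y$ with $g(y)>\Phi-h^2/2$, that is,
\begin{equation}\label{eq:kept}
\big[\Phi-F(\bmu_y)\big]+(\eta(\bmu_y)-y)^2<h^2/2.
\end{equation}
Choose $\varepsilon\in(0,1)$ smaller than all nonzero differences between values of $F$, and between values of $\eta$, on $\cD(B)$. Suppose a cell of width $h\le\varepsilon/4$ is kept. By \eqref{eq:kept}, $\bmu_y$ maximizes $F$, and both endpoints are within $2h\le\varepsilon/2$ of its mean. A policy with another mean is farther from both endpoints, so it has smaller $G$ at both. Thus $\eta(\bmu_a)=\eta(\bmu_b)$, a contradiction. Hence the algorithm stops.

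(b) The points $y$ satisfying \eqref{eq:kept} are multiples of $h$ in an interval of length $W_B(z,h^2/2)+\sqrt2h$. Each is an endpoint of at most two cells. So at most $5+2W_B(z,h^2/2)/h$ cells are kept.

Suppose now that $d_B(z)\ge4h$. Then $\Phi_B$ is affine with slope $y^*$ on $[z-4h,z+4h]$. The inequalities $F_{z\pm4h}(\bmu)\le\Phi_B(z\pm4h)$ give
\[
\Phi-F(\bmu)\ge4h|\eta(\bmu)-y^*|,\qquad\bmu\in\cD(B).
\]
If a cell is kept, \eqref{eq:kept} yields $|y-y^*|<h/8+h/\sqrt2<h$. So each of its endpoints $y'$ satisfies $|y'-y^*|<2h$. For any $\bmu$ with $\Delta=\eta(\bmu)-y^*\ne0$, we obtain
\[
G(\bmu^*,y')-G(\bmu,y')\ge4h|\Delta|+\Delta^2-2|\Delta||y'-y^*|>0.
\]
Both endpoint policies thus have mean $y^*$, which contradicts the rule for keeping a cell.

(c) For $t>0$, put $D_t(z)=\Phi_B(z+t)+\Phi_B(z-t)-2\Phi_B(z)\ge0$. A kink with slope jump $\alpha$ contributes a triangle of area $\alpha t^2$ to $D_t$. The jumps sum to at most $2R$, so $\E D_t(z)\le2Rt^2/\ell$.

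If $F_z(\bmu)\ge\Phi_B(z)-h^2/2$, then $\Phi_B(z\pm t)\ge\Phi_B(z)-h^2/2\pm t\eta(\bmu)$. Use the plus sign for the largest such mean and the minus sign for the smallest. Adding gives $W_B(z,h^2/2)\le(D_t(z)+h^2)/t$.

Let $p_h=\Pr(d_B(z)<4h)\le\min\{1,8h|\cD|/\ell\}$. Then
\[
\E\,c_h(B,z)\le5p_h+\frac2h\inf_{t>0}\Big(\frac{2Rt}\ell+\frac{p_hh^2}t\Big)=5p_h+4\sqrt{\frac{2Rp_h}\ell}\le11\sqrt{\frac{Rp_h}\ell}.
\]
The bound on $p_h$ equals $1$ on $O(\ln(2|\cD|/\ell))$ levels and decreases geometrically afterwards. Summing over the levels proves (c).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ideal}}\label{app:ideal}
\begin{proof}
Let $\cR$ be the event that all rewards lie in $[-R,R]$. The bound $\Pr(|\xi_e|>x)\le2\exp(-x^2/2)$ and a union bound give $\Pr(\cR)\ge1-\delta/4$. Continue the first loop for $T$ rounds, whatever the value of $\tau$. That is, let $B_0$ be the initial menu and put
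\[
\bmu_t=\Opt(B_t,z_t),\qquad B_{t+1}=B_t\cup E_k(\bmu_t),\qquad 0\le t<T.
\]
Note that $z_t$ is independent of $(r,B_t)$.

\emph{Step 1: (G1) rarely fails.} Condition on $z_0,\ldots,z_t$, on $B_t$, and on the rewards in $B_t$. These determine $\bmu_t$, its mean, its value function and $B_{t+1}$. No reward outside $B_t$ has been inspected, so those rewards keep their original laws. For $e\in B_{t+1}\setminus B_t$, the advantage $A_{z_t}^{\bmu_t}(e)$ has the form $b_e-(r(e)-a_e)^2$, where $a_e$ and $b_e$ are fixed by the conditioning.

The values of $r(e)$ for which this lies in $(-\kappa\gamma^2,\kappa\gamma^2)$ form a set of measure at most $2\sqrt{2\kappa}\,\gamma$. The density of $r(e)$ is at most $1/(\sigma\sqrt{2\pi})$, and there are at most $q$ new entries. So (G1) fails for $(B_t,z_t)$ with probability at most $2q\sqrt\kappa\,\gamma/\sigma$.

\emph{Step 2: (G2) rarely fails.} Condition instead on $(r,B_t)$, and assume that $\cR$ holds. The spread of the subgradients on $[z_t-\rho,z_t+\rho]$ is the sum of the slope jumps of $\Phi_{B_t}$ in that interval. All jumps sum to at most $2R$, and each kink falls in the interval with probability at most $2\rho/\ell$. The expected spread is thus at most $4R\rho/\ell=4\gamma^2$. By Markov's inequality, (G2) fails with probability at most $16\gamma$.

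\emph{Step 3: the final pair is usually safe.} On $\cR$, we have $-|z|R-R^2\le\Phi_B(z)\le|z|R$ for every menu $B$. In the integral defining $\Psi$, we have $|z|\le\lambda+2$. Hence the nondecreasing sequence $\Psi(B_t)$ rises by at most $15\ell(1+\lambda)R^2$ in total. By Lemma~\ref{lem:progress}, on $\cR$ the number of rounds that are unsafe and satisfy (G1) and (G2) is at most
\[
\frac{15\ell(1+\lambda)R^2}{\rho w}=\frac{240(1+\lambda)R^4}{\ell\gamma^5}=\frac{\gamma H}{\ell}\le\gamma T.
\]
In the ideal run, $z^*$ and $z_\tau$ are both uniform on $I$, and each is independent of $(r,B_\tau)$. Therefore
\begin{align*}
\Pr\big(\cR,\ (B_\tau,z^*)\text{ unsafe}\big)
&=\frac1T\sum_{t<T}\Pr\big(\cR,\ (B_t,z_t)\text{ unsafe}\big)\\
&\le\frac{2q\sqrt\kappa\,\gamma}\sigma+16\gamma+\gamma\le\frac{19q\sqrt\kappa\,\gamma}\sigma=\frac\delta4.
\end{align*}

\emph{Step 4: the calls before the last loop.} Put $X=\sum_{t<\tau}C(B_t,z_t)+C(B_\tau,z^*)$. Given $\tau$, the weight in each term is independent of the rewards and of the menu in that term. Lemma~\ref{lem:opt}(c) gives $\E[X\mathbf 1\{\cR\}]\le K$ for a number $K=O(T\sqrt{R/\ell}\,\ln(2|\cD|/\ell))$. Hence $\Pr(\cR,\ X>4K/\delta)\le\delta/4$.

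On $\cR$, a call of Algorithm~\ref{alg:opt} starts with at most $3R$ cells. It solves at most $4R$ pseudo problems at level $0$, and one more for each kept cell.

\emph{Step 5: the call at $m=1$.} The menu $B^+=B_\tau\cup E_k(\bmu^{(1)})$ depends on $z^*$, so Lemma~\ref{lem:opt}(c) does not apply to it. Suppose that $\cR$ holds and $(B_\tau,z^*)$ is safe. Every new policy is then worse than $\bmu^{(1)}$ by at least $w$ at $z^*$. Means differ by at most $2R$, so $\Phi_{B^+}=\Phi_{B_\tau}$ within distance $w/(2R)$ of $z^*$. Also, $W_{B^+}(z^*,\varepsilon)=W_{B_\tau}(z^*,\varepsilon)$ for $\varepsilon<w$. Consequently,
\[
c_h(B^+,z^*)=c_h(B_\tau,z^*)\qquad\text{for }h\le w/(8R).
\]
A level with $h>w/(8R)$ has at most $3R/h$ cells, and these levels have at most $48R^2/w$ cells together. So the call keeps at most $C(B_\tau,z^*)+48R^2/w$ cells. It returns the value $\Phi_{B_\tau}(z^*)$, and the algorithm stops.

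Altogether, with probability at least $1-3\delta/4$, the ideal run stops at $m=1$ after at most
\[
4R(T+1)+8K/\delta+48R^2/w
\]
pseudo problems, each on a menu of at most $Tq$ entries. By \eqref{eq:par} and the bounds $\ln(|\cS||\cA|)\le q$ and $\ln|\cD|\le q$, both numbers are polynomial in $q,\kappa,1/\sigma,1/\delta,\beta$ and $1/\beta$. Lemma~\ref{lem:pi} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:scale}}\label{app:scale}
\begin{proof}
Fix $z^*$, $\tau$ and all $z_t$. They have the same law in both runs and are independent of the noise. Then $\theta\in[1,1+\beta\ell]$ is fixed, and the two runs execute the same deterministic procedure on the reward values they receive. The next entry to be read is a function of the values received so far. Given these values, a new entry $e$ yields a value with law $\mathsf N(\bar r(e),\sigma^2)$ in the ideal run and $\mathsf N(\theta\bar r(e),\theta^2\sigma^2)$ in the actual run. The Kullback--Leibler divergence of the first law from the second is
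\[
\ln\theta+\frac{\theta^{-2}-1}2+\frac{(\theta-1)^2\bar r(e)^2}{2\theta^2\sigma^2}
\le(\ln\theta)^2+\frac{(\theta-1)^2}{2\sigma^2}\le\frac{2\beta^2\ell^2}{\sigma^2}.
\]
Here we used $\exp(-2x)\le1-2x+2x^2$ with $x=\ln\theta\ge0$, and $\sigma\le1$.

Consider the sequence of values received up to the end of the pass $m=1$. It has at most $Tq$ terms; pad it with zeros to this length. By the chain rule, the divergence between its two laws is at most $2Tq\beta^2\ell^2/\sigma^2$. By Pinsker's inequality, their total variation distance is at most $\beta\ell\sqrt{Tq}/\sigma$. Counting the multiplication by $\theta$ as part of a read, the event that the run is short is the same function of this sequence in both runs. Averaging over the fixed draws proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
\begin{proof}
Given $u:\{0,1\}^N\to\{0,\ldots,2^N\}$, we build a game in which one read can be simulated with at most one query to $u$. The simulator draws the noise itself. There are at most $3\cdot2^N$ entries, so with probability $1-o(1)$ all $|\xi_e|<N/4$. We show that, on this event, a deterministic NE reveals a local maximum of $u$. Since $3/4-o(1)\ge2/3$ for large $N$, the lower bound of \citet{aaronson} then applies.

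(i) Put $\bar r(\ba)=2^{-N}u(\ba)$. With one state, a deterministic policy has zero variance, so $J=r(\ba)$. Every noise term is smaller than $2^{-N-1}$ in absolute value. A neighbor with larger $u$ therefore has larger $J$.

(ii) Take states $\mathsf c,\mathsf h,\mathsf l$ with base rewards $0,1,0$ for all actions. From $\mathsf c$ the chain moves to $\mathsf h$ with probability $p(\ba)=1/4+2^{-N-1}u(\ba)$, and to $\mathsf l$ otherwise. From $\mathsf h$ and $\mathsf l$ it returns to $\mathsf c$ with probability $\varepsilon$, and otherwise stays. The stationary distribution is $(\varepsilon,p,1-p)/(1+\varepsilon)$.

Let $r_{\mathsf h}$ and $r_{\mathsf l}$ be the rewards that a deterministic policy selects in the last two states. The noise terms are at most $1/4$ in absolute value, so $x=r_{\mathsf h}-r_{\mathsf l}\in[1/2,3/2]$, and
\[
J=r_{\mathsf l}+px-\tfrac12p(1-p)x^2+O(\varepsilon).
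\]
For $p\in[1/4,3/4]$, the derivative of the main term in $p$ is at least $x(1-x/4)\ge1/4$. If one agent can increase $u$ by changing its action at $\mathsf c$, it gains at least $2^{-N-3}-O(\varepsilon)$. This is positive when $\varepsilon$ is a sufficiently small constant multiple of $2^{-N}$, and then $\kappa=O(2^N)$. So the joint action of an NE at $\mathsf c$ is a local maximum of $u$.
\end{proof}

\end{document}
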